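# How much accuracy does consistent selection cost? A polynomial conflict between variable identification and regression estimation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A rule that identifies the true regression model cannot estimate the regression function at the minimax rate. For parametric models, however, the loss is a factor that may diverge as slowly as one wishes. Is the conflict always so mild? We show that it is not, and we find its exact exponent for variable selection in nonparametric regression with $d$ covariates and an unknown design density. If $d\geq4$, any procedure that eventually finds the relevant variables of each fixed Lipschitz function has worst-case risk of order at least $n^{-4/(d+1)}$ on some one-parameter family of polynomials, where the minimax rate is $1/n$. We determine the corresponding exponent for every dimension and every Hölder smoothness $b$, and we attain it by a construction that turns any consistent estimator into a consistent selection procedure. Consistent selection and adaptive minimax estimation can be shared if and only if $2b\geq d-1$. The lower bound applies to all procedures, including randomised ones, and has a counterpart for model weighting.

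*Some key words:* Adaptive estimation; AIC; BIC; Consistency; Minimax-rate optimality; Nonparametric regression; Variable selection.

## 1. INTRODUCTION

### 1·1. *Motivation*

Yang (2005) proved that the consistency of BIC and the minimax-rate optimality of AIC cannot be combined: for every consistent rule, $n$ times the worst-case risk tends to infinity. He concluded that one should not look for the true model first when the goal is estimation.

The force of this advice depends on the size of the loss. With a fixed list of linear models, any slowly diverging penalty is consistent, so the loss can be made almost invisible. In nonparametric regression one might expect it to disappear. The risk is then much larger than $1/n$, and an added term such as $(\log n)/n$ does not affect the rate.

We show that the loss can instead become a power of $n$. This happens in the ordinary problem of deciding which covariates the regression function depends on. The number of covariates is fixed, the errors are normal, and consistency is required only at each fixed distribution. Moreover, the loss is suffered at polynomial regression functions, for which estimation is easy.

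### 1·2. *Formulation of the problem*

We observe independent pairs $(X_i,Y_i)$ with
$$Y_i=f(X_i)+\sigma\varepsilon_i\qquad(i=1,\ldots,n).$$
Here $X_i$ has density $p$ on $[0,1]^d$, $d\geq2$, and $\varepsilon_i$ is standard normal and independent of $X_i$. The parameter $\theta=(f,p,\sigma)$ is unknown. We assume that $f$ and $p$ are continuous and that
$$|f|\leq1,\qquad \tfrac12\leq p\leq2,\qquad\tfrac12\leq\sigma\leq2.\tag{1}$$
We put $s=d-1$ and write $x=(w,v)$, with $w\in[0,1]^s$ and $v=x_d$.

Let $S(f)\subseteq\{1,\ldots,d\}$ index the variables on which $f$ depends. A *selection procedure* $\delta$ produces a set $\hat S$ and an estimator $\hat f$ that is a function of the selected variables only. It may be randomised and is otherwise unrestricted. Its risk is
$$R(\theta;\delta;n)=E_\theta\|\hat f-f\|^2,$$
where $\|\cdot\|$ is the Lebesgue $L_2$ norm. For a class $\mathcal F$, let $R(\mathcal F;\delta;n)$ be the supremum of the risk over all $\theta$ satisfying (1) with $f\in\mathcal F$. We use the same notation for estimators that do not select.

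For $b>0$ and $\ell=\lceil b\rceil-1$, let $C^b$ be the usual Hölder space of functions whose derivatives of order $\ell$ are Hölder continuous of order $b-\ell$. Its norm is $\|\cdot\|_{C^b}$. Thus $b=1$ gives the Lipschitz functions. Let $\mathcal H(\gamma,L)$ be the ball of radius $L$ in $C^\gamma$, and let $\mathcal P_k$ be the polynomials of degree at most $k$.

DEFINITION 1. *A selection procedure is $b$-consistent if $\mathrm{pr}_\theta\{\hat S=S(f)\}\to1$ for every fixed $\theta$ with $f\in C^b$.*

The definition asks for no uniformity in $\theta$ and no speed of convergence.

### 1·3. *Earlier work on the size of the conflict*

Leeb & Pötscher (2008) proved a divergence like that of Yang (2005) for general sparse estimators. Much later work has shown how far the conflict can be softened. It can be avoided under cumulative risk (van Erven et al., 2012). It can also be avoided, under regularity conditions, when efficiency is assessed pointwise (Liu & Yang, 2011; Ding et al., 2018). For nested exponential families, van der Pas & Grünwald (2018) obtained strong consistency at the cost of a factor $\log\log n$.

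For nonparametric variable selection, Comminges & Dalalyan (2012) gave tight conditions for consistency in white noise and in regression with a known design density. Jiang & Tokdar (2021) obtained consistency together with nearly minimax estimation, for independent Gaussian covariates and sufficiently smooth functions. We know of no earlier result in which pointwise consistency of variable selection forces a polynomial loss on every procedure.

### 1·4. *Sources of the techniques*

Topological obstructions to pointwise consistent testing appear in Dembo & Peres (1994). For conditional independence, see Shah & Peters (2020) on uniform validity, and Boeken et al. (2026) and Sutherland (2026) on pointwise properties. Those results concern whether a useful test exists. In our setting consistent selection is always possible, and the question is its cost.

Close-pair differences, and lower bounds that perturb the design and the regression function together, are due to Robins et al. (2008, 2009). For variance estimation with a rough design, Aronow & Lopatto (2026) and Dobriban et al. (2026) introduced the two-scale differences that we use. The overall plan of Lemmas A1–A3 also follows the lower bound of Aronow & Lopatto (2026), which uses cardinal polynomials of small representation cost, Hermite perturbations and a Poisson comparison. Lundborg et al. (2024) use a pilot estimator to choose the direction of a test, and Robins & van der Vaart (2006) estimate the loss of a pilot by a $U$-statistic.

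Our comparison differs from a minimax problem over a Hölder ball, because one of its two hypotheses must be a polynomial with exactly normal errors. The roughness of the other hypothesis must therefore itself be undetectable. This produces an additional regime, the second line of (2) below.

### 1·5. *What is possible without identification*

The strength of AIC-type criteria is that one estimator attains the minimax rate on many classes at once; see Barron et al. (1999). The following standard version serves as our benchmark. A short proof is included in the Appendix.

PROPOSITION 1. *There is an estimator $\tilde f$ such that, for all $k$, $\gamma$ and $L$,*
$$R(\mathcal P_k;\tilde f;n)=O(n^{-1}),\qquad R\{\mathcal H(\gamma,L);\tilde f;n\}=O(n^{-2\gamma/(2\gamma+d)}).$$

Both rates are minimax; for the second, see Stone (1982).

## 2. HOW SLOW MUST A CONSISTENT PROCEDURE BE?

Define
$$\kappa=\begin{cases}
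\dfrac{2b}{2b+s}&(b\leq1,\ b<s/2),\\[2mm]
\dfrac{2b(s+4)}{(s+2)(s+4b)}&(1<b<s/4),\\[2mm]
\dfrac{b+1}{s+2}&(b>1,\ s/4\leq b<s/2),\\[2mm]
\dfrac12&(b\geq s/2).
\end{cases}\tag{2}$$
This exponent is continuous in $b$, and $\kappa<\frac12$ exactly when $2b<d-1$.

THEOREM 1. *Suppose that $2b<d-1$ and that $\delta$ is $b$-consistent. Then there is a polynomial $g_0(w)$, with $\sup|g_0|<1$, such that the following hold for the family $\mathcal L=\{g_0(w)+\beta v:\beta\in\mathbb R\}$.*

(i) *If $b\leq1$, then $\liminf_{n\to\infty} n^{2\kappa}R(\mathcal L;\delta;n)>0$.*

(ii) *If $b>1$, then $n^{2\kappa+\rho}R(\mathcal L;\delta;n)\to\infty$ for every $\rho>0$.*

(iii) *There are a polynomial density $p_0$ and constants $\sigma_0$ and $c>0$ such that, with $(p,\sigma)=(p_0,\sigma_0)$ held fixed, the worst-case risk over $\mathcal L$ is at least $cn^{-4b/s}$ for all large $n$.*

For example, consistency for Lipschitz functions limits the rate to $n^{-4/5}$ with four covariates, to $n^{-1/2}$ with seven and to $n^{-1/4}$ with fifteen. The estimator of Proposition 1 has rate $1/n$ on the same family.

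*Remark* 1. The polynomial $g_0$ depends on $\delta$. The bounds therefore apply to $\mathcal P_k$ for all sufficiently large $k$, and to $\mathcal H(\gamma,L)$ for every $\gamma$ and all sufficiently large $L$. The conflict is with the simultaneous optimality in Proposition 1. We make no claim about a single class specified before the procedure is chosen.

*Remark* 2. When $4b<d-1$, part (iii) gives a polynomial loss in a regular parametric experiment whose only free parameter is $\beta$.

*Remark* 3. A polynomial loss persists under moderate smoothness of the design. If both consistency and risk are restricted to densities in $C^a$, and $4a+2b<d-1$, the worst-case risk on some such family $\mathcal L$ is of order at least $n^{-4(a+b)/(2b+s)}$.

*Remark* 4. For every $b$, the conclusion of Yang (2005) also holds: $nR(\mathcal P_1;\delta;n)\to\infty$. Indeed, the laws with $f=Ln^{-1/2}v$ are contiguous to those with $f=0$. Thus $v$ is omitted with probability tending to one, and $\liminf nR\geq L^2/12$ for every $L$.

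The idea behind Theorem 1 is as follows. By the Baire category theorem, a procedure that rejects an irrelevant variable at every fixed distribution does so uniformly on some small ball of distributions. That ball contains a polynomial $g_0$. We add to $g_0$ random bumps in $w$ of width $h$ and height $A\asymp h^b$. We let the design density depend on the same randomness, so that at the observed points the bumps imitate the term $\beta v$. A procedure that omits $v$ for the imitation must also omit it when the term is real.

For $b>1$, the imitation fails mainly at pairs of design points closer than $th$, where $t=\beta/A$. Such pairs carry total information of order $n^2(th)^s\beta^2$. There are two further restrictions. Each bump should cover few observations, which requires $nh^s\lesssim1$. The bumps should not be revealed by correlation between neighbouring responses, which requires $n^2h^sA^4\lesssim1$. These restrictions give the third and second lines of (2), respectively.

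The proof also shows that an accurate procedure misidentifies the model at a topologically typical distribution. Let $\Theta_0$ consist of the triples $(g,p,\sigma)$ for which the inequalities in (1) are strict and $g$ belongs to the $C^b$ closure of the polynomials in $w$. Give it the metric $\|g-g'\|_{C^b}+\|p-p'\|_\infty+|\sigma-\sigma'|$. Variable $d$ is irrelevant throughout $\Theta_0$.

COROLLARY 1. *Suppose that $2b<d-1$ and that, for some $r>2\kappa$, $R(\mathcal P_k;\delta;n)=O(n^{-r})$ for every $k$. Then*
$$\limsup_{n\to\infty}\mathrm{pr}_\theta(d\in\hat S)=1$$
*for all $\theta$ in a dense $G_\delta$ subset of $\Theta_0$.*

In particular, even the rate $(\log n)/n$ associated with BIC is too fast to be compatible with consistency.

## 3. THE EXPONENT IS ATTAINED BY A CONSISTENT PROCEDURE

THEOREM 2. *Let $b>0$ and $a_n\to\infty$. Let $\tilde f$ be any estimator, with $|\tilde f|\leq1$, whose risk tends to zero at every $\theta$ with $f\in C^b$. Then there is a $b$-consistent procedure $\delta$ such that, for all large $n$ and all $\theta$,*
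$$R(\theta;\delta;n)\leq C\{R(\theta;\tilde f;\lfloor n/2\rfloor)+a_nn^{-2\kappa}\},\tag{3}$$
*where $C$ depends only on $b$ and $d$.*

The procedure computes $\tilde f$ from half of the data. On the other half it checks, using observations that are close in all coordinates but one, whether the dependence of $\tilde f$ on that coordinate is confirmed. When $1<b<s/4$, its threshold also uses an estimate of the loss of $\tilde f$. The variables that are not confirmed are then integrated out.

Theorems 1 and 2 and Remark 4 show that the price of consistency is $n^{-2\kappa+o(1)}$ for all $b$ and $d$. For $b\leq1$, the bounds differ by at most an arbitrarily slowly diverging factor. For $1<b<s/2$ we determine the exponent, but not the subpolynomial factor.

COROLLARY 2. *There is a $b$-consistent procedure that is minimax-rate optimal on every Hölder ball if and only if $2b\geq d-1$.*

*If $2b<d-1$, put $\gamma^*=d\kappa/(1-2\kappa)$. One $b$-consistent procedure is minimax-rate optimal on all balls $\mathcal H(\gamma,L)$ with $\gamma<\gamma^*$. For $\gamma>\gamma^*$, every $b$-consistent procedure misses the minimax rate on $\mathcal H(\gamma,L)$ by a power of $n$ once $L$ is large enough.*

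Thus consistency caps the amount of smoothness that a procedure can exploit. For Lipschitz consistency there is no cap when $d\leq3$, and the cap is $2d/(d-3)$ when $d\geq4$.

*Remark* 5. It is essential that the design density is unknown. If $p$ is known, put $\varphi=\tilde f-\int\tilde f\,dv$ and average $Y_i\varphi(X_i)/p(X_i)$ over the second half of the data. The average has mean $\int f\varphi$, which vanishes if $v$ is irrelevant, and variance $O(\|\varphi\|^2/n)$. Select $v$ when $\|\varphi\|^2\geq a_n/n$ and the average exceeds $\|\varphi\|^2/2$. Chebyshev's inequality then gives Theorem 2 with $\kappa=\frac12$ for every $b$.

## 4. WEIGHTING THE MODELS DOES NOT REMOVE THE LOSS

Instead of deciding whether to include $v$, one may use
$$\hat f=(1-W)\hat f_0+W\hat f_1.$$
Here $\hat f_0$ is an estimator that depends only on $w$, $\hat f_1$ may depend on all the variables, and $W\in[0,1]$ is computed from the data in any way. As in Yang (2005), consistency of the weights requires that the unnecessarily large model receives vanishing weight.

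THEOREM 3. *Suppose that $2b<d-1$ and that $W\to0$ in probability at every $\theta\in\Theta_0$. Then the conclusions of Theorem 1 hold for the sum of the risks of $\hat f$ and $\hat f_1$. In particular, if $\hat f_1$ has rate $1/n$ on every $\mathcal P_k$, conclusions* (i) *and* (ii) *hold for $\hat f$ alone.*

Consistent weighting therefore turns a rate-optimal estimator into a polynomially slower one. For finite lists of linear models, the advice to separate identification from estimation concerns a slowly growing factor. For nonparametric models with several covariates, it concerns the exponent of the rate.

## APPENDIX

### *Proofs*

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$. Let $\Delta(u)=\|u-\int_0^1u\,dv\|$ be the distance from $u$ to the functions of $w$.

Put $h_n=n^{-2/(s+4b)}$ if $1<b<s/4$, and $h_n=n^{-1/s}$ otherwise. Define $t_n$ by the first equation below. The other two relations follow by substitution from (2):
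$$n^2(t_nh_n)^s=n^{2\kappa},\qquad t_n\leq1,\qquad t_n^{\min(b,1)}h_n^b\leq n^{-\kappa}.\tag{A1}$$
If $b<s/2$, the last relation is an equality and $t_n$ is a negative power of $n$.

*Proof of Proposition* 1. For integers $j,k\geq0$, divide $[0,1]^d$ into $2^{jd}$ equal cubes. On each cube, fit a polynomial of degree $k$ by least squares to the first half of the data. In a Lebesgue-orthonormal basis, the empirical Gram matrix has mean at least $I/2$ and entries of variance at most $C_k2^{jd}/n$. It is therefore at least $I/4$, except with probability $C_k2^{jd}/n$. In the exceptional case replace the fit by zero, and in all cases truncate it to $[-1,1]$.

The resulting estimator $u_{jk}$ has risk at most $C_k(B_{jk}^2+2^{jd}/n)$, where $B_{jk}$ is the uniform error of piecewise polynomial approximation. We have $B_{0k}=0$ on $\mathcal P_k$, and $B_{jk}\leq C_\gamma L2^{-j\gamma}$ on $\mathcal H(\gamma,L)$ when $k\geq\gamma$.

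Let $\tilde f$ minimise $\sum\{Y_i-u_{jk}(X_i)\}^2/16+j+k$, where the sum is over the second half. Put
$$Z_{jk}=\tfrac1{16}\sum\big[\{Y_i-u_{jk}(X_i)\}^2-\{Y_i-f(X_i)\}^2\big].$$
Given the first half, the normal moment generating function gives $E\exp(-Z_{jk})\leq\exp(-cn\|u_{jk}-f\|^2)$. Hence
$$E\sum_{j,k}\exp(cn\|u_{jk}-f\|^2-Z_{jk}-j-k)\leq C.$$
Keeping only the selected term and applying Jensen's inequality, we obtain
$$E\|\tilde f-f\|^2\leq C\inf_{j,k}\{E\|u_{jk}-f\|^2+(1+j+k)/n\}.$$
Both rates follow. □

The lower bounds require four lemmas. Fix a smooth function $\psi:\mathbb R^s\to[0,1]$, compactly supported in $(0,1)^s$, such that
$$\sum_{j\in\mathbb Z^s}\psi^2(w-j/2)=1.\tag{A2}$$
The first three lemmas concern a reference cell $\mathcal Z=[0,1]^s\times[0,1]$ with points $z_i=(w_i,v_i)$. Fix integers $K,M\geq1$ and numbers $\rho,\eta\in(0,\frac12)$. Constants in these lemmas depend only on these quantities, $s$ and $\psi$.

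A function on $\mathcal Z^k$ has *cost* at most $\Gamma$ if it is an integral of products $u_1(z_1)\cdots u_k(z_k)$, with continuous factors bounded by one, against a signed measure of total variation at most $\Gamma$. Cost bounds add under sums and multiply under products. They also bound the supremum norm.

LEMMA A1. *There is a smooth map $e:[0,1]^s\to\mathbb R^J$, with $|e(w)|=1$, having the following property. For $T\geq1$ and $k\leq K$, there is a symmetric function $m_k:\mathcal Z^k\to\mathbb R^J$, whose coordinates have cost at most $CT^{1/2+\rho}$, such that*
$$e(w_i)\cdot m_k(z)=\chi_i(z)v_i\psi(w_i)\qquad(i=1,\ldots,k).$$
*Here $0\leq\chi_i\leq1$ and $\int_{\mathcal Z^k}(1-\chi_i)\leq CT^{-s/2+\rho}$. If $k=1$, then $\chi_1=1$.*

*Proof.* As coordinates of $e$, take the monomials of degree at most $K-1$, scaled so that their squares sum to at most $\frac12$. Add one positive coordinate to make a unit vector. Each polynomial of degree at most $K-1$ is then $e(w)\cdot m$, where $m$ is a fixed multiple of its coefficient vector, followed by a zero.

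Let $D=\{\tau\in(0,\infty)^{k-1}:\prod_j\max(1,\tau_j)\leq T\}$, and define the polynomials
$$L_i(w)=\int_D\prod_{j\neq i}\big\{(w-w_j)\cdot(w_i-w_j)\exp(-\tau_j|w_i-w_j|^2)\big\}\,d\tau,$$
with $L_1=1$ when $k=1$. Let $m_k$ represent $\sum_iv_i\psi(w_i)L_i$. It is symmetric in $z_1,\ldots,z_k$.

We have $L_i(w_j)=0$ for $j\neq i$, and
$$\chi_i:=L_i(w_i)=\mathrm{pr}\Big\{\prod_{j\neq i}\max(1,E_j|w_i-w_j|^{-2})\leq T\Big\},$$
where the $E_j$ are independent standard exponential variables. Apply Markov's inequality with exponent $s/2-\rho$ and integrate. This gives the bound on $\int(1-\chi_i)$, because $|w|^{-s+2\rho}$ is locally integrable on $\mathbb R^s$.

To bound the cost, let $G$ be standard normal in $\mathbb R^s$. For $y\in\mathbb R^s$,
$$y\exp(-\tau|y|^2)=(2\tau)^{-1/2}E\big[G\sin\{(2\tau)^{1/2}G\cdot y\}\big].$$
With $y=w_i-w_j$, the addition formula for the sine shows that each coordinate has cost at most $2\tau^{-1/2}$. The coordinates of $m_k$ therefore have cost at most
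$$C\int_D\prod_j\tau_j^{-1/2}d\tau\leq CT^{1/2+\rho}\Big\{\int_0^\infty\tau^{-1/2}\max(1,\tau)^{-1/2-\rho}d\tau\Big\}^{k-1},$$
and the last integral is finite. □

LEMMA A2. *There is $c_0\in(0,1]$ for which the following holds whenever $0<t\leq c_0T^{-1/2-\rho}$. There are a random continuous function $u$ on $\mathcal Z$ and a random vector $\lambda\in\mathbb R^J$, with $|u-1|\leq\eta$, $Eu(z)=1$ and $|\lambda|\leq C$, such that*
$$E\Big\{P(\lambda)\prod_{i=1}^ku(z_i)\Big\}=EP\{\xi+tm_k(z)\}\;E\prod_{i=1}^ku(z_i)\tag{A3}$$
*for $1\leq k\leq K$, $z\in\mathcal Z^k$ and every polynomial $P$ of degree at most $M$. Here $\xi\sim N(0,I_J)$.*

*Proof.* Let $\mathcal U$ be the set of continuous functions on $\mathcal Z$ with $|u-1|\leq\eta$.

First, let $H$ be a symmetric function on $\mathcal Z^k$ of cost at most $\Gamma$. We claim that there is a signed measure on $\mathcal U$, of total variation at most $C\Gamma$, under which $\prod_{i\leq k'}u(z_i)$ has integral $H$ for $k'=k$ and integral zero for every other $k'\leq K$. Given factors $u_1,\ldots,u_k$, consider
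$$\prod_{i=1}^{k'}\Big\{y_0+\sum_{j=1}^ky_ju_j(z_i)\Big\}$$
as a polynomial in $y_0,\ldots,y_k$. The coefficient of the monomial $y_1\cdots y_k$ is zero if $k'\neq k$. If $k'=k$, it is $k!$ times the symmetrisation of $\prod u_i(z_i)$. By Lagrange interpolation, this coefficient is a fixed linear combination of the values on a product grid with $K+1$ points per coordinate. We may take the grid inside $|y_0-1|\leq\eta/2$, $|y_j|\leq\eta/(2K)$, and then each $y_0+\sum y_ju_j$ belongs to $\mathcal U$. Dividing by $k!$ and integrating over the representation of $H$ proves the claim.

For $u\in\mathcal U$ and $j\leq J$, apply this explicit construction to $tm_{k,j}(z)\prod_{i\le k} u(z_i)$, and sum over $k$. We obtain measurable signed kernels $\Lambda_j$ on $\mathcal U$ such that
$$\int\prod_{i=1}^ku'(z_i)\,\Lambda_j(u,du')=tm_{k,j}(z)\prod_{i=1}^ku(z_i)\qquad(1\leq k\leq K).$$
Replace the weights in these kernels by their absolute values, sum over $j$, and add the image under the reflection $u'\mapsto2-u'$. This gives a positive kernel $\bar\Lambda$ that dominates each $\pm\Lambda_j$ and has mass at most $Cc_0$.

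Let $\vartheta>0$ be a small constant, specified below, and choose $c_0$ so that $Cc_0\leq\vartheta/2$. Let $\nu_0$ be the point mass at the function $1$. Let $\nu$ be the probability measure proportional to $\sum_{r\geq0}\vartheta^{-r}\nu_0\bar\Lambda^r$. It is invariant under the reflection, and $\nu\bar\Lambda\leq\vartheta\nu$. Hence, for each multi-index $\iota$, the signed measure $\nu\Lambda_1^{\iota_1}\cdots\Lambda_J^{\iota_J}$ has a $\nu$-density $F_\iota$ satisfying
$$|F_\iota|\leq\vartheta^{|\iota|},\qquad\int F_\iota(u)\prod_{i=1}^k u(z_i)\,d\nu=\{tm_k(z)\}^\iota\int\prod_{i=1}^k u(z_i)\,d\nu.$$

By Gauss–Hermite quadrature, there is a finitely supported law $G_M$ on $\mathbb R^J$ with the same moments as $\xi$ up to order $2M$. With respect to $\nu\times G_M$, give $(u,\lambda)$ the density
$$\sum_{|\iota|\leq M}F_\iota(u)\mathrm{He}_\iota(\lambda)/\iota!,$$
where the $\mathrm{He}_\iota$ are the Hermite polynomials. Since $F_0=1$, this is positive if $\vartheta$ is small enough. Its integral over $\lambda$ is one. Thus $u$ has law $\nu$, and $Eu(z)=1$ by symmetry. Finally, $E\{\mathrm{He}_\iota(\xi)P(\xi)\}=E\,\partial^\iota P(\xi)$, so Taylor's formula gives (A3). □

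Let $q$ be measurable on $\mathcal Z$, with $0\leq q\leq\mu\leq1$. Let $A>0$, $\beta=tA$ and $\frac12\leq\sigma\leq2$. Given $(u,\lambda)$, draw a Poisson process on $\mathcal Z$ with intensity $qu$. Attach to its points independent marks, with laws
$$N\{A\psi(w)e(w)\cdot\lambda,\ \sigma^2\}\ \text{ under }\mathbb P,\qquad N\{\beta v\psi^2(w),\ \sigma^2+A^2\psi^2(w)\}\ \text{ under }\mathbb Q.$$
Here $\mathbb P$ and $\mathbb Q$ denote the laws of the marked process after averaging over $(u,\lambda)$. Let $\mathbb Q_0$ be defined as $\mathbb Q$, but with $u$ replaced by $1$. Write $H$ for Hellinger distance.

LEMMA A3. *For all sufficiently small $A$, we have $H^2(\mathbb Q,\mathbb Q_0)\leq C\mu^2$ and*
$$H^2(\mathbb P,\mathbb Q)\leq C\big(\mu A^{2M+2}+\mu^2A^4+\mu^2\beta^2T^{-s/2+\rho}+\mu^{K+1}A^2\big).$$

*Proof.* On configurations of $k$ points, take as reference measure the product of $\prod q(z_i)dz_i/k!$ and $N(0,\sigma^2I_k)$. Let $\|\cdot\|_k$ be the $L_2$ norm for the second factor. Let $\mathcal E(a)$ be the density of $N(a,\sigma^2I_k)$ relative to that factor.

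Write $\psi_i=\psi(w_i)$ and $a_i(\lambda)=A\psi_ie(w_i)\cdot\lambda$. Let $a'$ have independent coordinates $N(\beta v_i\psi_i^2,A^2\psi_i^2)$. The marks have density $\mathcal E\{a(\lambda)\}$ under $\mathbb P$, given $\lambda$, and density $\bar{\mathcal E}=E\mathcal E(a')$ under $\mathbb Q$. Completing the square shows that each of the $k$ factors of $\bar{\mathcal E}$ is at least $\sigma(\sigma^2+A^2)^{-1/2}\exp(-t^2/2)$.

Put $I(u)=\int qu\leq2\mu$. The density of $\mathbb Q$ is at least $c^{k+1}$, and the two laws agree on the empty configuration. Bounding $H^2$ by the chi-squared divergence gives
$$H^2(\mathbb P,\mathbb Q)\leq\sum_{k\geq1}\frac{(C\mu)^k}{k!}\int_{\mathcal Z^k}\|D_k(z)\|_k^2\,dz,\tag{A4}$$
where
$$D_k(z)=E\Big(\exp\{-I(u)\}\prod_{i=1}^ku(z_i)\,\big[\mathcal E\{a(\lambda)\}-\bar{\mathcal E}\big]\Big).$$
Each one-dimensional factor of either mark density has squared norm at most $1+CA^2$. Both densities are therefore within $C^kA$ of the constant $1$. Thus $\|D_k\|_k\leq C^kA$, and the terms with $k>K$ contribute at most $C\mu^{K+1}A^2$.

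Now let $k\leq k'\leq K$, and extend $z$ to $z'\in\mathcal Z^{k'}$. We claim that
$$\Big\|E\Big(\prod_{i=1}^{k'}u(z_i)\big[\mathcal E\{a(\lambda)\}-\bar{\mathcal E}\big]\Big)\Big\|_k\leq CA^{M+1}+C1_{\{k'\geq2\}}\Big[A^2+\beta\sum_{i\leq k}\{1-\chi_i(z')\}\Big].\tag{A5}$$
The Taylor expansion of $\mathcal E(a)$ at zero to degree $M$ has a remainder of norm at most $C|a|^{M+1}\exp(|a|^2/\sigma^2)$. For both $a(\lambda)$ and $a'$, this bound has expectation $O(A^{M+1})$. In the polynomial part, (A3) allows us to replace $a(\lambda)$ by $a''=a\{\xi+tm_{k'}(z')\}$. By Lemma A1,
$$a_i''\sim N\{\beta\chi_i(z')v_i\psi_i^2,\ A^2\psi_i^2\}.$$
If $k'=1$, then $a''$ and $a'$ have the same law. Otherwise their means differ by at most $\beta(1-\chi_i)$ in coordinate $i$, and all their moments of orders $2,\ldots,M$ are $O(A^2)$. This proves (A5).

For $k\leq K$, expand $\exp\{-I(u)\}$ in $D_k$ to degree $K-k$. The remainder contributes at most $C\mu^{k+2(K-k+1)}A^2\leq C\mu^{K+1}A^2$ to (A4). The term of degree $r$ is an integral over $r$ additional points, weighted by $\prod_{i>k}q(z_i)\leq\mu^r$, of the expression in (A5) with $k'=k+r$. By Jensen's inequality and Lemma A1, its contribution is at most
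$$C\mu^{k+2r}\big\{A^{2M+2}+1_{\{k+r\geq2\}}(A^4+\beta^2T^{-s/2+\rho})\big\}.$$
Summing proves the bound on $H^2(\mathbb P,\mathbb Q)$.

In comparing $\mathbb Q$ and $\mathbb Q_0$, the marks can be ignored. Since $Eu(z)=1$, the densities for $k=0,1$ differ by $O(\mu)$, and they are bounded away from zero. Under both laws, configurations with $k\geq2$ have probability $O(\mu^2)$. □

LEMMA A4. *Let $b<s/2$ and $\alpha>0$, and let $B$ be a ball in $\Theta_0$ centred at $(g_0,p_0,\sigma_0)$. Let $E_n$ be events, determined by the sample and any auxiliary randomisation, with $\inf_{\theta\in B}\mathrm{pr}_\theta(E_n)\geq2\alpha$ for all large $n$. Then there is a positive sequence $\beta_n\to0$ such that*
$$\sup_p\mathrm{pr}_{(g_0+\beta_nv,\,p,\,\sigma_0)}(E_n)\geq\alpha$$
*for all large $n$. One may take*

(i) *$\beta_n\asymp n^{-\kappa}$, if $b\leq1$;*

(ii) *$\beta_n\geq n^{-\kappa-\rho'}$ for any given $\rho'>0$, if $b>1$;*

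(iii) *$\beta_n\asymp n^{-2b/s}$, with the supremum replaced by the value at $p=p_0$.*

*Proof.* Consider the cubes $h\{j/2+[0,1)^s\}$, $j\in\mathbb Z^s$, that meet $[0,1]^s$. According to $j$ modulo 2, they form $2^s$ layers, each consisting of $O(h^{-s})$ disjoint cubes. For each cube take an independent copy $(u_j,\lambda_j)$ from Lemma A2. Transfer $u_j$, $\psi$ and $e$ to that cube by rescaling $w$, and set $u_j=1$ and $\psi_j=0$ outside it. Put
$$U=\prod_ju_j,\qquad p=\frac{p_0U}{\int p_0U},\qquad g=g_0+A\sum_j\psi_j\,e_j\cdot\lambda_j,\qquad\sigma^2=\sigma_0^2-A^2,$$
where $A=c_1h^b$, and $h$ will be of the order of a negative power of $n$.

The function $g-g_0$ is smooth, with $\|g-g_0\|_{C^b}\leq Cc_1$. Also $\|p-p_0\|_\infty\leq C_s\eta$. Choose first $\eta$ and then, once $K$, $M$ and $\rho$ are fixed, $c_1$, so small that $U\geq\frac34$ and these perturbations are well inside the radius of $B$.

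The density $p$ may be discontinuous. However, $U$ is an $L_1$ limit of continuous functions with the same bounds, and for fixed $n$ all probabilities are $L_1$-continuous in $p$. Hence $\mathrm{pr}_{(g,p,\sigma)}(E_n)\geq2\alpha$. For the same reason, allowing these densities does not increase the supremum in the lemma.

Draw a Poisson process with intensity $2np_0U$. Let $\mathbb P_n$ be its averaged law with marks $N\{g(w),\sigma^2\}$. Let $\mathbb Q_n$ be its averaged law with marks $N\{g_0(w)+\beta v,\sigma_0^2\}$. We pass from $\mathbb P_n$ to $\mathbb Q_n$ one layer at a time. For each cube in the current layer, replace the term $A\psi_je_j\cdot\lambda_j$ in the mean by $\beta v\psi_j^2$, and add $A^2\psi_j^2$ to the variance. By (A2), after $2^s$ steps we reach $\mathbb Q_n$.

At each step, condition on the pairs $(u_j,\lambda_j)$ of the other layers. The effect on the marks of $g_0$ and of those layers is to add independent normal variables, with means and variances depending on the location. This operation is the same under both laws, so omitting it cannot decrease their total variation distance. What remains is independent across the cubes of the current layer. On each cube it has the form treated in Lemma A3, with $\mu=Cnh^s$ and with $q=0$ outside the design region.

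Squared Hellinger distance is subadditive over products. Provided that $nh^s\to0$, we conclude that
$$\mathrm{TV}^2(\mathbb P_n,\mathbb Q_n)\leq C\big\{nA^{2M+2}+n^2h^s(A^4+\beta^2T^{-s/2+\rho})+n(nh^s)^KA^2\big\},\tag{A6}$$
where $C$ does not depend on $c_1$.

The total intensity is at least $3n/2$, so there are at least $n$ points with probability tending to one, uniformly in $U$. Choose $n$ of them at random, in random order. Given the latent variables, they form an independent sample with design density $p$. Therefore
$$E\,\mathrm{pr}_{(g_0+\beta v,p,\sigma_0)}(E_n)\geq2\alpha-\mathrm{TV}(\mathbb P_n,\mathbb Q_n)-o(1).$$
It remains to make (A6) small. In each case choose $M$ so that $nA^{2M+2}\to0$.

For (i), take $K=T=1$, $t=c_0$ and $h=n^{-2/(2b+s)}$. Then $nh^s\to0$ and $n^2h^sA^2=c_1^2$. The bound is $Cc_1^2+o(1)$, which is small for small $c_1$, and $\beta=c_0c_1n^{-\kappa}$.

For (ii), take
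$$h=h_nn^{-\rho},\qquad T=t_n^{-2},\qquad t=c_0t_n^{1+2\rho},\qquad K>1/(s\rho).$$
Since $nh_n^s\leq1$, the last term of (A6) tends to zero. Since $n^2h_n^{s+4b}\leq1$, so does $n^2h^sA^4$. By (A1),
$$n^2h^s\beta^2T^{-s/2+\rho}\leq Cn^{-\rho(s+2b)}\,n^2(t_nh_n)^s(t_nh_n^b)^2=Cn^{-\rho(s+2b)}\to0.$$
Moreover $t_n\geq n^{-1/2}$, so $\beta=tA\geq cn^{-\kappa-(b+1)\rho}$. It suffices to take $(b+1)\rho<\rho'$.

For (iii), take $K=T=1$, $t=c_0$ and $h=c_1n^{-2/s}$. Then (A6) tends to zero. Starting from $\mathbb Q_n$, replace the $u_j$ by $1$, again one layer at a time. By the first bound in Lemma A3, this changes the law by at most $C(n^2h^s)^{1/2}=Cc_1^{s/2}$ in total variation. The design density is now $p_0$, and $\beta\asymp n^{-2b/s}$. □

*Proof of Theorem* 1 *and Corollary* 1. The set $\Theta_0$ is open in a complete metric space, so the Baire category theorem applies to it. Triples with polynomial $g$ and $p$ are dense in it. Let $E_n=\{d\notin\hat S\}$. For fixed $n$, the law of the sample is continuous in $\theta$ in total variation. Hence the sets
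$$F_m=\{\theta\in\Theta_0:\mathrm{pr}_\theta(E_n)\geq1/m\ \text{ for all }n\geq m\}$$
are closed in $\Theta_0$.

If $\delta$ is $b$-consistent, these sets cover $\Theta_0$. One of them therefore contains a ball, which we may centre at a triple $(g_0,p_0,\sigma_0)$ with polynomial $g_0$ and $p_0$. Apply Lemma A4 with $\alpha=1/(2m)$. For $f=g_0+\beta_nv$, on $E_n$ we have
$$\|\hat f-f\|^2\geq\Delta^2(f)=\beta_n^2/12.$$
Also $|f|\leq1$ for large $n$. The worst-case risk is thus at least $\alpha\beta_n^2/12$, which proves all three parts of Theorem 1. Note that $g_0$ was chosen before $\rho'$.

Under the hypothesis of Corollary 1, the same argument shows that no $F_m$ contains a ball. The complement of their union is then a dense $G_\delta$ set, and on it $\liminf\mathrm{pr}_\theta(E_n)=0$. □

*Proof of Remark* 3. In the definition of $\Theta_0$, take the densities from the $C^a$ closure of the polynomials, with the $C^a$ norm. Put $K=J=T=1$, $e=1$ and $m_1(z)=v\psi(w)$. Let $\lambda\sim G_M$, and set
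$$u(z)=\sum_{r=0}^M\{tv\psi(w)\}^r\mathrm{He}_r(\lambda)/r!,\qquad t=c_1h^a.$$
This pair satisfies the conclusions of Lemma A2 directly. The resulting $U$ is smooth, with $\|U-1\|_{C^a}\leq Cc_1$. The preceding proof, with $h=n^{-2/(2b+s)}$, now gives $\beta=c_1^2h^{a+b}$. □

*Proof of Theorem* 2. We may assume that $1\leq a_n\leq\log n$. Compute $\tilde f$ from the first $\lfloor n/2\rfloor$ observations and condition on them. We construct the decision for the variable $v$; the other variables are treated in the same way. Put
$$N=n^{2\kappa},\qquad h=1/\lceil1/h_n\rceil,\qquad t=t_n.$$
We call $1<b<s/4$ the *special case*.

*Step* 1: *contrasts.* Draw an independent Poisson number of mean $n/4$, and use that many observations from the second half. If there are not enough, select all variables. This event has probability at most $e^{-cn}$ and the loss is bounded. We may therefore analyse the procedure as if the supply were unlimited. The design points used then form a Poisson process of intensity $np/4$.

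Partition $[0,1]^d$ into cells $Q\times[0,1]$, where $Q$ is a cube of side $h$. In the special case put $m=0$. Otherwise let $m$ be the dimension of the space of polynomials in $w$ of degree at most $\ell$. Fix $m$ small boxes around a unisolvent set in the unit cube, so that any choice of one point from each has Lagrange polynomials $L_1,\ldots,L_m$ with uniformly bounded coefficients. Rescale the boxes and polynomials to each $Q$.

Call a cell usable if it contains exactly $m+2$ points $x_1,\ldots,x_{m+2}$, in order of appearance, with $|w_1-w_2|\leq th$ and with $w_{2+k}$ in the $k$th box for each $k$. For a function $u$, form on each usable cell the contrast
$$u(x_1)-u(x_2)-\sum_{k=1}^m\{L_k(w_1)-L_k(w_2)\}u(x_{2+k}).$$
Divide it by the length of its coefficient vector, which lies between $\surd2$ and $C$. Let $\mathcal Cu$ be the vector of these normalised contrasts, with zeros for unusable cells. Its coordinates are independent. The coefficients depend only on the $w_i$, and $|L_k(w_1)-L_k(w_2)|\leq Ct$.

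On the event that a cell contains exactly $m+2$ points, their joint subdensity is of exact order $n^{m+2}$. Also $(nh^s)^m\asymp1$ in all cases. On the usable event, each $x_i$ therefore has subdensity at most $Cn^2(th)^s\leq CN$. This gives the upper bound in
$$cN\Delta^2(u)\leq E|\mathcal Cu|^2\leq CN\|u\|^2.\tag{A7}$$
For the lower bound, replace the joint subdensity by its lower bound and integrate first over $v_1$. The integral of the squared contrast is at least a constant times the variance of $u(w_1,\cdot)$ on $[0,1]$. Integration over the other points supplies the factor $N$.

Let $\Pi$ be the orthogonal projection onto the functions that, on each cell, are polynomials in $w$ of degree at most $\ell$. Put $\varphi=\tilde f-\Pi\tilde f$ and $D=\Delta(\tilde f)=\Delta(\varphi)$. Since $|\varphi|\leq C$, independence gives $\mathrm{var}(|\mathcal C\varphi|^2)\leq CE|\mathcal C\varphi|^2$. By (A7) and Chebyshev's inequality, for some $c_2>0$,
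$$ND^2\,\mathrm{pr}(|\mathcal C\varphi|^2\leq c_2ND^2)\leq C.\tag{A8}$$

*Step* 2: *the threshold.* Outside the special case put $\Gamma=1$.

In the special case, let $\mathcal V$ be spanned by the range of $\Pi$ and the restrictions of $\tilde f$ to the cells. Its dimension is at most $Ch^{-s}$. Let $\Phi$ be the vector of functions in an orthonormal basis of $\mathcal V$, and put $Z_i=\{Y_i-\tilde f(X_i)\}\Phi(X_i)$. Let $V$ be the average of $Z_i\cdot Z_j$ over distinct observations in the second half. Its mean $\bar V$ is the squared norm of the projection of $(f-\tilde f)p$ onto $\mathcal V$. In particular, $\bar V\leq4\|f-\tilde f\|^2$.

The second moment matrix of $Z_i$ is at most $CI$. The variance formula for a $U$-statistic and the relation $n^2h^{s+4b}\asymp1$ give
$$\mathrm{var}(V)\leq C(\bar V/n+h^{-s}/n^2)\leq Ch^{2b}(\bar V+h^{2b}).\tag{A9}$$
Put $\Gamma=1+h^{-2b}\max(V,0)$. Here $h^{-2b}\asymp Nt^2$ and $a_nt^2\to0$. In all cases, therefore,
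$$a_nE\Gamma\leq C(a_n+N\|f-\tilde f\|^2).\tag{A10}$$

Apply the contrasts also to the responses $Y_i'=Y_i-(\Pi\tilde f)(X_i)$. Select $v$ if and only if
$$|\mathcal C\varphi|^2\geq a_n\Gamma\qquad\text{and}\qquad\mathcal C\varphi\cdot\mathcal CY'\geq\tfrac12|\mathcal C\varphi|^2.$$
We have
$$\mathcal C\varphi\cdot\mathcal CY'=\mathcal C\varphi\cdot\mathcal C(f-\Pi\tilde f)+\sigma|\mathcal C\varphi|G,\tag{A11}$$
where $G$ is standard normal given the design. No independence between $V$ and the contrasts will be needed.

*Step* 3: *an irrelevant variable is omitted.* Suppose that $f=g(w)$ with $g\in C^b$. Constants $C_g$ may depend on $g$ but not on $\tilde f$. Let $g_h$ be the cellwise Taylor polynomial of $g$ of degree $\ell$. The remainder $g-g_h$ is bounded by $C_gh^b$. Within a cell, it changes by at most $C_gt^{\min(b,1)}h^b$ over a distance $th$. By (A1), each of its contrasts is at most $C_gN^{-1/2}$ in absolute value. The expected number of usable cells is at most $CN$, so
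$$E|\mathcal C(g-g_h)|^2\leq C_g.$$

Outside the special case, $\mathcal C(g_h-\Pi\tilde f)=0$, because the contrasts annihilate polynomials of degree $\ell$.

In the special case, equivalence of norms for polynomials bounds the squared contrast of $g_h-\Pi\tilde f$ on a cell by $Ct^2h^{-s}\int_Q(g_h-\Pi\tilde f)^2$. The cell is usable with probability at most $CNh^s$. With $r=g_h-\tilde f$, so that $g_h-\Pi\tilde f=\Pi r$, we obtain
$$E|\mathcal C(g_h-\Pi\tilde f)|^2\leq CNt^2\|\Pi r\|^2\leq Ch^{-2b}\|r\|^2.$$
Since $r\in\mathcal V$ and $\frac12\leq p\leq2$,
$$\bar V^{1/2}\|r\|\geq\int(g-\tilde f)\,p\,r\geq\tfrac12\|r\|^2-C_gh^b\|r\|.$$
Thus $h^{-2b}\|r\|^2\leq C_g(1+h^{-2b}\bar V)$. By (A9), if $\bar V\geq Lh^{2b}$ with $L\geq1$, then $\mathrm{pr}(V\leq\bar V/2)\leq C/L$. Consequently $(1+h^{-2b}\bar V)/\Gamma$ is bounded in probability, uniformly in $\tilde f$.

In all cases, therefore, $|\mathcal C(g-\Pi\tilde f)|^2/\Gamma$ is bounded in probability, uniformly in $\tilde f$. By (A11), selection implies that
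$$(a_n\Gamma)^{1/2}\leq|\mathcal C\varphi|\leq2|\mathcal C(g-\Pi\tilde f)|+2\sigma|G|.$$
Since $a_n\to\infty$ and $\Gamma\geq1$, the probability of this event tends to zero.

*Step* 4: *omission costs little.* Let $f$ be arbitrary. Since $f-\Pi\tilde f=\varphi+(f-\tilde f)$, omission and (A11) imply that
$$|\mathcal C\varphi|^2\leq a_n\Gamma+8|\mathcal C(f-\tilde f)|^2+8\sigma^2G^2.$$
By (A7) and (A10), the right-hand side has expectation at most $C(a_n+N\|f-\tilde f\|^2)$. Markov's inequality and (A8) now yield
$$D^2\,\mathrm{pr}(v\text{ is omitted}\mid\tilde f)\leq C(a_n/N+\|f-\tilde f\|^2).\tag{A12}$$
If $f\in C^b$ depends on $v$, then $D\to\Delta(f)>0$ and $\|f-\tilde f\|\to0$ in probability. By (A12), $v$ is selected with probability tending to one. Together with Step 3, applied to each variable, this proves $b$-consistency.

Finally, obtain $\hat f$ by integrating $\tilde f$ over the omitted variables. Integrations over different coordinates are commuting orthogonal projections. Hence $\|\hat f-\tilde f\|^2\leq\sum_{j\notin\hat S}D_j^2$, where $D_j$ is the analogue of $D$ for variable $j$. Summing (A12) over the variables and averaging over $\tilde f$ gives (3). □

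*Proof of Corollary* 2. Apply Theorem 2 with $a_n=\log n$ to the estimator of Proposition 1. The resulting procedure is minimax-rate optimal whenever $\gamma/(2\gamma+d)<\kappa$. This covers all $\gamma$ if $\kappa=\frac12$, and all $\gamma<\gamma^*$ otherwise. If $\gamma>\gamma^*$, then $\gamma/(2\gamma+d)>\kappa$. For large $L$, the ball $\mathcal H(\gamma,L)$ contains all members of $\mathcal L$ that satisfy (1), so Theorem 1 applies. □

*Proof of Theorem* 3. Repeat the proof of Theorem 1 with $E_n=\{W\leq\frac12\}$. On this event,
$$\Delta(f)-\|\hat f-f\|\leq\Delta(\hat f)=W\Delta(\hat f_1)\leq\tfrac12\{\Delta(f)+\|\hat f_1-f\|\}.$$
For $f=g_0+\beta_nv$, it follows that $\beta_n^2/12\leq5(\|\hat f-f\|^2+\|\hat f_1-f\|^2)$ on $E_n$. Lemma A4 gives the first assertion. The second follows because $2\kappa<1$. □

## REFERENCES

ARONOW, P. M. & LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

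BARRON, A. R., BIRGÉ, L. & MASSART, P. (1999). Risk bounds for model selection via penalization. *Prob. Theory Rel. Fields* **113**, 301–413.

BOEKEN, P., SKAPINAKIS, E., GENIN, K. & MOOIJ, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

COMMINGES, L. & DALALYAN, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* **40**, 2667–96.

DEMBO, A. & PERES, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22**, 106–17.

DING, J., TAROKH, V. & YANG, Y. (2018). Bridging AIC and BIC: a new criterion for autoregression. *IEEE Trans. Info. Theory* **64**, 4024–43.

DOBRIBAN, E., MUKHERJEE, R., ROBINS, J. M. & WANG, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

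JIANG, S. & TOKDAR, S. T. (2021). Variable selection consistency of Gaussian process regression. *Ann. Statist.* **49**, 2491–505.

LEEB, H. & PÖTSCHER, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Economet.* **142**, 201–11.

LIU, W. & YANG, Y. (2011). Parametric or nonparametric? A parametricness index for model selection. *Ann. Statist.* **39**, 2074–102.

LUNDBORG, A. R., KIM, I., SHAH, R. D. & SAMWORTH, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* **52**, 2851–78.

ROBINS, J., LI, L., TCHETGEN, E. & VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pp. 335–421. Beachwood, OH: Inst. Math. Statist.

ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. & VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–21.

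ROBINS, J. & VAN DER VAART, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229–53.

SHAH, R. D. & PETERS, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48**, 1514–38.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–53.

SUTHERLAND, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

VAN DER PAS, S. & GRÜNWALD, P. (2018). Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. *Statist. Sinica* **28**, 229–53.

VAN ERVEN, T., GRÜNWALD, P. & DE ROOIJ, S. (2012). Catching up faster by switching sooner: a predictive approach to adaptive estimation with an application to the AIC–BIC dilemma (with Discussion). *J. R. Statist. Soc.* B **74**, 361–417.

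YANG, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model indentification and regression estimation. *Biometrika* **92**, 937–50.
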